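# Collapse of Learned Reference Distributions in Graph Classification: Theory and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Reference Distribution Learning (GRDL) avoids global pooling by comparing the node embeddings of a graph with one learned $m$-point distribution per class. We ask how many of these $m$ points an optimal reference uses. For the hyperparameters published with GRDL, the answer is one: every minimizer of the training objective repeats a single point $m$ times, whatever the encoder and the bandwidth. The classifier is then a mean-pooling network. The cause is the discrimination loss, whose weight $\lambda$ has a sharp threshold at $1/(2K)$ for $K$ classes. Above it, the effective size of every optimal reference is bounded independently of the data, the dimension and $m$. Below it, no such bound exists, although at least one reference has effective size at most $2+1/(\lambda K^2)$. We also prove that, when $\lambda(K-1)\ge1$, second-order stationary references of moderate diameter are exactly collapsed.

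## 1 Introduction

Graph neural networks (GNNs) usually classify a graph by pooling its node embeddings into one vector. Wang and Fan (2024) proposed GRDL as an alternative. It regards the embeddings as a discrete distribution and selects the class whose learned reference is nearest in maximum mean discrepancy (MMD). Training combines cross-entropy with a discrimination loss that pushes the references apart.

The references are interpreted as embeddings of virtual graphs, and the analysis of Wang and Fan treats their size $m$ as a measure of capacity. That analysis concerns the references the model *can* represent. We study the references its objective *selects*: **is an optimal reference still a distribution with many points?** Our contributions are as follows.

- We prove that the objective collapses the references.
  - Above an explicit value of $\lambda$, any non-constant reference is strictly improved by copying one of its rows over all the others.
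  - This covers all eleven published benchmark configurations (Section 5). For ten of them we also prove a version for local minima.
- We determine when the effective size of the references is uniformly bounded.
  - The threshold is exactly $\lambda=1/(2K)$.
  - For every $\lambda>0$, some reference has effective size at most $2+1/(\lambda K^2)$. For two classes the order $1/\lambda$ is optimal.

Section 2 recalls the model and Section 3 states the results. Section 4 discusses related work, and Section 5 applies the results to the benchmarks. Proofs are in the appendix.

## 2 The Model

### 2.1 Model Framework

The training set has $N$ graphs with labels $y_i\in[K]$, where $K\ge2$. Class $k$ has frequency $\pi_k\in(0,1)$. A GNN maps graph $i$ to a matrix $\mathbf H_i\in\mathbb R^{n_i\times d}$, and class $k$ has a reference $\mathbf D_k\in\mathbb R^{m\times d}$. Let $\mu_i$ and $\nu_k$ be the uniform distributions on their rows, counted with multiplicity.

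For the Gaussian kernel $\kappa(x,z)=e^{-\theta|x-z|^2}$, write
$$\hat\mu(z)=\int\kappa(x,z)\,d\mu(x),\qquad \langle\mu,\nu\rangle=\int\hat\mu\,d\nu,\qquad \mathrm{MMD}(\mu,\nu)=\|\mu-\nu\|.$$
The logit of class $k$ is $-\|\mu_i-\nu_k\|^2$. Let $p_{ik}$ be the corresponding softmax probability. GRDL minimizes
$$\underbrace{-\frac1N\sum_{i}\log p_{iy_i}}_{\mathcal L_{\rm CE}}\;-\;\lambda\sum_k\sum_{k'\ne k}\|\nu_k-\nu_{k'}\|^2 \tag{1}$$
over the GNN weights, $\theta$ and the references. We assume $\lambda>0$.

### 2.2 Collapsed References

A reference is *collapsed* if all its rows are equal, so that $\nu_k=\delta_{z_k}$. If all references are collapsed, a graph with node embeddings $h_1,\dots,h_n$ receives the label
$$\arg\max_k\ \frac1n\sum_{j=1}^n e^{-\theta|h_j-z_k|^2}. \tag{2}$$
This is mean pooling of $K$ node features, followed directly by an argmax. It can lose the distinction that motivated GRDL.

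**Example 2.1.** Wang and Fan illustrate the failure of mean and max pooling with $\mathbf H_1=[6\ 7\ 8\ 9]^\top$ and $\mathbf H_2=[6\ 7.5\ 7.5\ 9]^\top$. The references $\mathbf D_k=\mathbf H_k$ separate these graphs. However, for $\theta\le2/9$, both $\hat\mu_1(z)$ and $\hat\mu_2(z)$ decrease strictly in $|z-7.5|$ (Appendix B.6). Collapsed references therefore give both graphs the same prediction. By Corollary 3.2, with these embeddings, such a $\theta$ and $\lambda=1$, every minimizer of (1) over references in any compact interval fails on this example.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Spread.** Define $V(\nu)=1-\|\nu\|^2=\mathbb E[1-\kappa(Z,Z')]$, where $Z,Z'\sim\nu$ are independent. It vanishes exactly when $\nu$ is a point mass. Put
$$V_k=V(\nu_k),\qquad \Lambda=2\lambda(K-1).$$
Adding the constant $2\lambda K(K-1)$ to (1) gives
$$F(\boldsymbol\nu)=\mathcal L_{\rm CE}+\Lambda\sum_kV_k+2\lambda\sum_k\sum_{k'\neq k}\langle\nu_k,\nu_{k'}\rangle . \tag{3}$$
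The discrimination loss thus penalizes spread as well as overlap.

**Excess loss.** Let $\mathcal P_s$ be the set of probability measures with at most $s$ atoms, and let $\mathcal P=\bigcup_s\mathcal P_s$. Fix the embeddings and $\theta$. Let $F^*$ be the infimum of $F$ over $\mathcal P^K$, and let $F_m^*$ be its infimum over $m$-row references. Infima need not be attained, so we use the excess loss
$$\varepsilon(\boldsymbol\nu)=F(\boldsymbol\nu)-F^*.$$
Lemma A.2 gives $0\le F_m^*-F^*\le2K/m$. Our upper bounds hold for every encoder and every $\theta$, so they also apply when these are trained jointly with the references. Distances between measures are in MMD.

### 3.2 Main Results

The first result holds at every configuration, optimal or not.

**Theorem 3.1 (Rounding inequality).** *Let $\boldsymbol\nu\in\mathcal P^K$ and $k\in[K]$. Draw $Z\sim\nu_k$, and obtain $\boldsymbol\nu'$ by replacing $\nu_k$ with $\delta_Z$. Then*
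$$\mathbb E\,F(\boldsymbol\nu')\le F(\boldsymbol\nu)-\Big(\Lambda-\pi_k-\frac1{20}\Big)V_k .$$

**Corollary 3.2 (Collapse).** *Suppose $\gamma:=\Lambda-\max_k\pi_k-\frac1{20}>0$. Then $F_m^*=F_1^*=F^*$ for every $m$, and*
$$\sum_kV_k\le\varepsilon(\boldsymbol\nu)/\gamma\qquad\text{for all }\boldsymbol\nu\in\mathcal P^K.$$
*In every minimizer of (1), all references are collapsed. This remains true if the rows are confined to a prescribed subset of $\mathbb R^d$.*

For smaller $\lambda$, the next theorem gives conditions under which a reference is sparse, and conditions under which it can be a prescribed distribution.

**Theorem 3.3 (Sparse and prescribed references).**

*(a) Let $B(\pi)=\pi(1-K^{-1/\pi})$. If $s\ge2$ and $c:=\Lambda-B(\pi_k)-\frac1{2(s-1)}>0$, then*
$$\operatorname{dist}(\nu_k,\mathcal P_s)^2\le2\varepsilon(\boldsymbol\nu)/c\qquad\text{for all }\boldsymbol\nu\in\mathcal P^K.$$

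*(b) Fix $d\ge1$ and $\theta>0$, and let $q(t)=e^t/(e^t+K-1)$. Suppose $\rho\in\mathcal P$ and a rational $\pi\in(0,1)$ satisfy $\Lambda<\pi-q(V(\rho))$. For every $\zeta>0$, there are labeled embeddings with $\pi_1=\pi$ and a number $\varepsilon_0>0$ such that*
$$\varepsilon(\boldsymbol\nu)\le\varepsilon_0\quad\Longrightarrow\quad\|\nu_1-\rho\|\le\zeta .$$

The two parts meet in the worst case. Define the *effective size* $S(\lambda,K)$ as the least $s$ with the following property: for every $d$, $\theta$ and set of labeled embeddings, $\max_k\operatorname{dist}(\nu_k,\mathcal P_s)\to0$ as $\varepsilon(\boldsymbol\nu)\to0$. This limit includes $m$-row references with $m\to\infty$ and vanishing optimization error.

**Corollary 3.4 (Sharp threshold).** *For every $K\ge2$,*
$$S(\lambda,K)=\infty\quad\text{if }\lambda<\frac1{2K},\qquad\quad S(\lambda,K)\le2+\frac1{2K\lambda-1}\quad\text{if }\lambda>\frac1{2K}.$$
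*Moreover, $S(\lambda,K)=1$ if $\lambda\ge\frac{21}{40(K-1)}$.*

Even below the threshold, the references cannot all be large.

**Theorem 3.5 (One reference is always sparse).**

*(a) Let $s=2+\lfloor1/(\lambda K^2)\rfloor$ and $c=\Lambda-\frac{2(K-1)}{K^2(s-1)}$. Then $c>0$, and*
$$\min_k\operatorname{dist}(\nu_k,\mathcal P_s)^2\le2\varepsilon(\boldsymbol\nu)/c\qquad\text{for all }\boldsymbol\nu\in\mathcal P^K.$$

*(b) Let $K=2$, $\lambda\le1/20$ and $r=\lfloor1/(20\lambda)\rfloor$. There is a balanced set of labeled embeddings such that, whenever $\varepsilon(\boldsymbol\nu)$ is sufficiently small,*
$$\min_k\operatorname{dist}(\nu_k,\mathcal P_s)\ge\sqrt{1/s}-\sqrt{7/r}\qquad\text{for all }s\ge1.$$

Gradient methods need not reach a global minimizer, so we also give a local result.

**Theorem 3.6 (Collapse at local minima).** *Suppose $\lambda(K-1)\ge1$. Suppose that, as a function of $\mathbf D_k$, objective (1) has zero gradient and a positive semidefinite Hessian at the current parameters. Then either $\mathbf D_k$ is collapsed, or two of its rows are at Euclidean distance greater than $2/(5\sqrt\theta)$.*

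### 3.3 Discussion

**I. Reference size does not change the optimum.** Under Corollary 3.2, the optimal loss and the set of optimal classifiers are the same for every $m$. Wang and Fan report that moderate $m$ performs best. In this regime, such an advantage cannot come from the minimizers of (1). It could come from initialization or from stopping before convergence.

**II. Optimal references need not resemble their classes.** The training-correctness theorem of Wang and Fan models $\mathbf D_k$ as a sample from a continuous class distribution. Such a sample has distinct rows almost surely. For $m\ge2$, it therefore does not describe the minimizers in Corollary 3.2.

**III. A norm penalty does not prevent collapse.** Let $\mathbf D$ be the stacked reference matrix. The rounding in Theorem 3.1 preserves $\|\mathbf D\|_F^2$ in expectation. By Jensen's inequality, the theorem still holds after adding a nonnegative multiple of $\|\mathbf D\|_F$, as in the variant GRDL-R.

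**IV. Frequent classes resist collapse longest.** A class of frequency $\pi$ has bounded effective size if $\Lambda>B(\pi)$. Its effective size can be arbitrarily large if $\Lambda<\pi-1/K$. Both values tend to $1-1/K$ as $\pi\to1$, which produces the threshold $\lambda=1/(2K)$.

## 4 Related Work

The closest observation is due to Chen et al. (2021). They found experimentally that the Wasserstein prototypes of OT-GNN often shrink to points, and they added a contrastive regularizer to counter this. Our results prove collapse for MMD references and identify the regularizer as a sufficient cause. Feng and Fan (2026) use MMD references with a different loss, to which our theorems do not apply. Diamant and Trippe (2026) compute how weakening the self-repulsion term of MMD changes its optimizer for categorical targets.

Sparse optimal measures are well known in mixture estimation. Lindsay (1983) bounded the number of atoms of the nonparametric maximum likelihood estimator by the sample size. Polyanskiy and Wu (2020) obtained a logarithmic bound for one-dimensional subgaussian Gaussian mixtures, and Jiang (2026) proved polylogarithmic sparsity for randomly reweighted estimators. Carrillo, Figalli and Patacchini (2017) proved zero-dimensionality of the support for minimizers of mildly repulsive interaction energies. These works concern other objectives. Our bounds are explicit and independent of both sample size and dimension.

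We borrow several standard ideas: second-variation tests on the support of a minimizer, Maurey's sampling argument (Pisier, 1981), and the perturbation of an approximate minimizer into an exact one (Ekeland, 1974). Lemma B.1 is a form of the trace-distance bound for pure quantum states.

## 5 The Benchmark Configurations

The table applies our results to the hyperparameters listed by Wang and Fan.

| Datasets | $K$ | $\lambda$ | $\Lambda$ | Corollary 3.2 applies | Theorem 3.6 applies |
|---|---|---|---|---|---|
| All nine binary datasets | 2 | 1 | 2 | for any class frequencies | yes |
| COLLAB | 3 | 1 | 4 | for any class frequencies | yes |
| IMDB-M | 3 | 0.1 | 0.4 | if all $\pi_k<0.35$ | no |

IMDB-M is balanced, so a stratified training split satisfies the condition. In the other ten cases, $\sum_kV_k\le1.06\,\varepsilon(\boldsymbol\nu)$. At the reported bandwidth $\theta\approx10^{-3}$, the diameter in Theorem 3.6 is about $12.6$.

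## 6 Conclusions

With its published hyperparameters, the GRDL objective selects single points as references, and its optimal classifiers have the pooled form (2). The effective reference size changes from unbounded to bounded at $\lambda=1/(2K)$.

Some questions remain. We do not settle the critical case $\lambda=1/(2K)$. We locate the threshold for $S(\lambda,K)=1$ only between $1/(2K)$ and $21/(40(K-1))$. Our lower bounds use fixed embeddings. Finally, the results concern the objective as published: we have not measured how closely actual training runs approach its minimizers.

## References

- J. A. Carrillo, A. Figalli and F. S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. *Ann. Inst. H. Poincaré C*, 2017.
- B. Chen, G. Bécigneul, O.-E. Ganea, R. Barzilay and T. Jaakkola. Optimal transport graph neural networks. arXiv:2006.04804, 2021.
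- N. L. Diamant and B. L. Trippe. Calibrating generative models to feature distributions with MMD finetuning. arXiv:2606.19496, 2026.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- Q. Feng and J. Fan. GraphVec: Cross-domain graph vectorization for graph-level representation learning. arXiv:2602.04244, 2026.
- H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.
- B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
- Z. Wang and J. Fan. Graph classification via reference distribution learning: Theory and practice. arXiv:2408.11370, 2024.

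# Appendix

## A Proof Setups

**Kernel facts.** We identify a measure $\mu$ with the function $\hat\mu$ in the reproducing kernel Hilbert space. The Gaussian kernel is strictly positive definite, so distinct point masses are linearly independent. Probability measures satisfy $0\le\langle\mu,\nu\rangle\le1$ and $\|\mu-\nu\|^2\le2$.

**Shifted logits.** Adding $1+\|\mu_i\|^2$ to all logits of graph $i$ leaves the softmax unchanged. With $\operatorname{LSE}(u)=\log\sum_ke^{u_k}$, we have
$$u_{ik}=2\langle\mu_i,\nu_k\rangle+V_k,\qquad \mathcal L_{\rm CE}=\frac1N\sum_i\big(\operatorname{LSE}(u_i)-u_{iy_i}\big).$$

**Derivatives.** Put
$$g_{ik}=p_{ik}-\mathbf 1[y_i=k],\qquad a_k=\Lambda+\frac1N\sum_ig_{ik}.$$
Then $a_k\ge\Lambda-1$ and $\sum_ka_k=K\Lambda$. The gradient of $F$ in $\nu_k$ and its second derivative in a direction $\sigma$ are
$$\Phi_k=\frac2N\sum_ig_{ik}\hat\mu_i+4\lambda\sum_{k'\ne k}\hat\nu_{k'}-2a_k\hat\nu_k, \tag{4}$$
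$$Q_k(\sigma)=\frac4N\sum_ip_{ik}(1-p_{ik})\langle\mu_i-\nu_k,\sigma\rangle^2-2a_k\|\sigma\|^2. \tag{5}$$

**Lemma A.1.** *If $\varepsilon(\boldsymbol\nu)\le\varepsilon$, then $a_k\ge\Lambda-B(\pi_k)-\varepsilon/K$. Also $B(\pi)\le1-1/K$.*

*Proof.* Send $K$ point masses to infinity, away from one another. Then $F\to\log K$, so $F^*\le\log K$. By (3), $\mathcal L_{\rm CE}\le F\le\log K+\varepsilon$.

Let $\ell_i=-\log p_{iy_i}\ge0$. Jensen's inequality gives
$$\Lambda-a_k\le\frac1N\sum_{i:y_i=k}(1-e^{-\ell_i})\le\pi_k\big(1-e^{-(\log K+\varepsilon)/\pi_k}\big)\le B(\pi_k)+\frac\varepsilon K .$$
The last step holds because the derivative in $\varepsilon$ is at most $K^{-1/\pi_k}\le1/K$. Finally, $1-e^{-t}$ is concave and vanishes at $0$, so $\pi(1-e^{-t/\pi})\le1-e^{-t}$. Take $t=\log K$. ∎

**Lemma A.2.** $F^*\le F_m^*\le F^*+2K/m$.

*Proof.* The first inequality is immediate. For the second, replace $\nu_k$ by the empirical measure $\nu_k+\sigma$ of $m$ independent samples. Then $\mathbb E\sigma=0$ and $\mathbb E\|\sigma\|^2\le1/m$.

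The change $\Delta$ in $u_{ik}$ satisfies $\mathbb E\Delta=-\mathbb E\|\sigma\|^2$ and $|\Delta|\le2\sqrt2\|\sigma\|$. The loss of graph $i$ increases by at most $g_{ik}\Delta+\Delta^2/8$, whose mean is at most $2/m$. In expectation, $V_k$ does not increase and the overlap terms in (3) are unchanged. Choose an outcome no worse than the mean, and repeat for each class. ∎

## B Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 3.1 and Corollary 3.2

**Lemma B.1.** *Every probability measure $\mu$ satisfies $|\hat\mu(z)-\hat\mu(z')|^2\le1-\kappa(z,z')$.*

*Proof.* The kernel $\sqrt\kappa$ is also Gaussian, and its feature vectors are unit vectors with pairwise angles in $[0,\pi/2)$. Let $\alpha,\beta,\omega$ be the angles for the pairs $(x,z)$, $(x,z')$, $(z,z')$. Since $|\alpha-\beta|\le\omega$,
$$|\kappa(x,z)-\kappa(x,z')|=|\cos^2\alpha-\cos^2\beta|=|\sin(\alpha+\beta)\sin(\alpha-\beta)|\le\sin\omega.$$
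Now use $\sin^2\omega=1-\kappa(z,z')$ and integrate over $x\sim\mu$. ∎

**Lemma B.2.** *Let $f(b)=\log(1+e^b)$. For all $b\in\mathbb R$ and $x\le2$,*
$$f(b+x)\le f(b)+f'(b)x+\Big(f'(b)+\frac1{20}\Big)\frac{x^2}2 .$$

*Proof.* For $x\le0$, use Taylor's theorem and $f''\le f'\le f'(b)$ on $(-\infty,b]$.

For $0<x\le2$, put $t=1-\frac{x+x^2/2}{e^x-1}\in(0,1)$. We have
$$(1-0.19x)(e^x-1)=x+x^2\sum_{n\ge2}\frac{(1-0.19n)x^{n-2}}{n!}\le x+\frac{x^2}2 .$$
Indeed, the terms with $n\ge6$ are negative, and the others sum to at most $0.31+\frac{0.43}3+0.04+\frac{0.01}3<\frac12$. Hence $t\le0.19x$.

Let $w=f'(b)(e^x-1)$. Maximizing over $w\ge0$ gives
$$f(b+x)-f(b)-f'(b)\Big(x+\frac{x^2}2\Big)=\log(1+w)-(1-t)w\le h(t),$$
where $h(t)=-\log(1-t)-t=\sum_{n\ge2}t^n/n$. This series shows that
$$h(t)\le h(0.19x)\le(x/2)^2h(0.38).$$
Since $h(0.38)<0.1$, the right side is less than $x^2/40$. ∎

*Proof of Theorem 3.1.* The rounding changes $u_{ik}$ to $u_{ik}-V_k+X_i$, where
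$$X_i=2\big(\hat\mu_i(Z)-\mathbb E\hat\mu_i(Z)\big).$$
We have $\mathbb EX_i=0$ and $X_i\le2$. By Lemma B.1, with $Z'$ an independent copy of $Z$,
$$\mathbb EX_i^2=2\,\mathbb E\big(\hat\mu_i(Z)-\hat\mu_i(Z')\big)^2\le2V_k .$$

Put $C=\log\sum_{k'\ne k}e^{u_{ik'}}$ and $b=u_{ik}-V_k-C$. The term $\operatorname{LSE}(u_i)$ changes from $C+f(b+V_k)$ to $C+f(b+X_i)$. Lemma B.2 and convexity of $f$ give
$$\mathbb Ef(b+X_i)\le f(b)+f'(b)V_k+\frac{V_k}{20}\le f(b+V_k)+\frac{V_k}{20}.$$

The label term $-\frac1N\sum_iu_{iy_i}$ increases by $\pi_kV_k$ in expectation. The spread term in (3) decreases by $\Lambda V_k$. The overlap terms are affine in $\nu_k$, so their expectation is unchanged. Adding the four contributions proves the theorem. ∎

*Proof of Corollary 3.2.* Round the classes in turn, each time choosing an outcome no worse than the mean. This gives collapsed references $\boldsymbol\nu'$, made from existing atoms, with
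$$F(\boldsymbol\nu')\le F(\boldsymbol\nu)-\gamma\sum_kV_k.$$
A point mass is an $m$-row reference for every $m$, so all the claims follow. ∎

### B.2 Proof of Theorems 3.3(a) and 3.5(a)

**Lemma B.3 (Trace bound).** *Fix $\rho\in\mathcal P$, $t\ge0$ and all references except the $k$-th. Suppose $\nu_k$ minimizes $F+t\|\nu_k-\rho\|^2$ among probability measures on a given finite set. If $\nu_k$ has more than $s\ge2$ atoms, then*
$$(s-1)(a_k-t)\le\frac2N\sum_ip_{ik}(1-p_{ik}).$$

*Proof.* Consider signed measures $\sigma$ on the support of $\nu_k$ with total mass zero and $\langle\nu_k,\sigma\rangle=0$. They form a space of dimension at least $s-1$. Choose orthonormal elements $\sigma_1,\dots,\sigma_{s-1}$.

Small perturbations in both directions $\pm\sigma_l$ are feasible, so $Q_k(\sigma_l)+2t\ge0$. By (5),
$$a_k-t\le\frac2N\sum_ip_{ik}(1-p_{ik})\langle\mu_i,\sigma_l\rangle^2 .$$
Sum over $l$ and apply Bessel's inequality, $\sum_l\langle\mu_i,\sigma_l\rangle^2\le\|\mu_i\|^2\le1$. ∎

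*Proof of Theorem 3.3(a).* Write $\varepsilon=\varepsilon(\boldsymbol\nu)$. Squared distances are at most $2$, so we may assume $\varepsilon<c$.

Keep the other references fixed, and minimize $F(\boldsymbol\nu')+\frac c2\|\nu_k'-\nu_k\|^2$ over probability measures $\nu_k'$ on the support of $\nu_k$. A minimizer exists by compactness. Comparison with $\nu_k$ gives
$$\varepsilon(\boldsymbol\nu')\le\varepsilon,\qquad\|\nu_k'-\nu_k\|^2\le2\varepsilon/c .$$
At $\boldsymbol\nu'$, Lemma A.1 and $\varepsilon/K<c/2$ give
$$a_k-\frac c2>\Lambda-B(\pi_k)-c=\frac1{2(s-1)} .$$
The right side in Lemma B.3 is at most $1/2$. Therefore $\nu_k'\in\mathcal P_s$. ∎

*Proof of Theorem 3.5(a).* We have $c>0$ because $s-1>1/(\lambda K^2)$. Minimize $F(\boldsymbol\nu')+\frac c2\sum_k\|\nu_k'-\nu_k\|^2$ jointly, with each $\nu_k'$ on the support of $\nu_k$. As above, $\sum_k\|\nu_k'-\nu_k\|^2\le2\varepsilon(\boldsymbol\nu)/c$.

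Suppose every $\nu_k'$ has more than $s$ atoms. Sum Lemma B.3 over $k$, using $\sum_ka_k=K\Lambda$ and $\sum_kp_{ik}(1-p_{ik})\le1-1/K$. This gives
$$(s-1)K(\Lambda-c/2)\le2(1-1/K).$$
Equivalently $\Lambda-c/2\le\Lambda-c$, a contradiction. ∎

### B.3 Proof of Theorem 3.3(b) and Corollary 3.4

*Proof of Theorem 3.3(b).* We first solve a limiting problem and then approximate it with finite graphs.

**Limiting problem.** For $\eta\in[0,1]$, put $x_k=2\eta\langle\rho,\nu_k\rangle\ge0$. Write $\mathbf x=(x_k)$ and $\mathbf V=(V_k)$, and define
$$C(\mathbf x,\mathbf V)=\pi\big[\operatorname{LSE}(\mathbf x+\mathbf V)-x_1-V_1\big]+(1-\pi)\Big[\operatorname{LSE}(\mathbf V)-\frac1{K-1}\sum_{k\ge2}V_k\Big].$$
Let $F_0$ be (3) with $C$ in place of $\mathcal L_{\rm CE}$. The function $C$ is convex on $\mathbb R^{2K}$.

Consider the point $\mathbf x^\circ=(2\eta\|\rho\|^2,0,\dots,0)$, $\mathbf V^\circ=(V(\rho),0,\dots,0)$. There,
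$$\partial_{x_1}C=-\alpha,\qquad\partial_{V_1}C=-\beta,\qquad\partial_{x_k}C>0,\qquad\partial_{V_k}C=\frac\beta{K-1}\quad(k\ge2),$$
where
$$\alpha=\pi\big(1-q(x_1^\circ+V(\rho))\big)>0,\qquad\beta=\alpha-(1-\pi)q(V(\rho)).$$
The continuous function $\eta\mapsto\beta-\Lambda-\eta\alpha$ equals $\pi-q(V(\rho))-\Lambda>0$ at $\eta=0$. It is negative at $\eta=1$. Fix a zero $\eta\in(0,1)$, so that $\beta=\Lambda+\eta\alpha>0$.

Put $F^\circ=C(\mathbf x^\circ,\mathbf V^\circ)+\Lambda V(\rho)$. Bound $C$ below by its tangent plane and discard the nonnegative terms involving classes $k\ge2$. We obtain
$$F_0(\boldsymbol\nu)\ge F^\circ-\alpha(x_1-x_1^\circ)-\eta\alpha\big(V_1-V(\rho)\big)=F^\circ+\eta\alpha\|\nu_1-\rho\|^2. \tag{6}$$
Taking $\nu_1=\rho$ and sending the other references to infinity as mutually distant point masses shows that $\inf F_0=F^\circ$.

**Finite graphs.** Give class 1 frequency $\pi$ and every other class frequency $(1-\pi)/(K-1)$. Each graph has $n$ nodes. In a class-1 graph, place $\lfloor n\eta\rho(\{z\})\rfloor$ embeddings at each atom $z$ of $\rho$. Place all remaining embeddings, in every graph, at distinct integer points of the first coordinate axis.

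Since $\sup_t\sum_{j\in\mathbb Z}e^{-\theta(t-j)^2}<\infty$, we have $\hat\mu_i=\eta\hat\rho+O(1/n)$ uniformly for class 1. For the other classes, $\hat\mu_i=O(1/n)$ uniformly. Cross-entropy is Lipschitz in the logits, so $\sup_{\boldsymbol\nu}|F-F_0|=O(1/n)$. By (6),
$$\eta\alpha\|\nu_1-\rho\|^2\le\varepsilon(\boldsymbol\nu)+O(1/n).$$
Choose $n$ large and $\varepsilon_0$ small. ∎

*Proof of Corollary 3.4.* Suppose $\lambda>1/(2K)$. Lemma A.1 gives
$$\Lambda-B(\pi_k)\ge\frac{K-1}K(2K\lambda-1)\ge\frac{2K\lambda-1}2 .$$
Thus Theorem 3.3(a) applies to every class with $s=2+\lfloor1/(2K\lambda-1)\rfloor$. If $\lambda\ge21/(40(K-1))$, then $\Lambda\ge21/20$ and Corollary 3.2 applies. Since $\mathbb E\|\delta_Z-\nu_k\|^2=V_k$, it gives $S(\lambda,K)=1$.

Now suppose $\lambda<1/(2K)$, and fix $s$. Choose a rational $\pi<1$ with $\Lambda<\pi-1/K$. Let $\rho$ have exactly $s+1$ atoms, one of which carries nearly all the mass. Then $V(\rho)$ is small, and $q(0)=1/K$, so Theorem 3.3(b) applies.

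It remains to check that $\operatorname{dist}(\rho,\mathcal P_s)>0$, since we can then take $\zeta$ smaller than this distance. Suppose a sequence in $\mathcal P_s$ converges to $\rho$. Pass to a subsequence in which each weight converges and each atom converges or escapes to infinity. Norm convergence implies pointwise convergence, so $\hat\rho$ is a combination of at most $s$ kernel translates. This contradicts linear independence. ∎

### B.4 Proof of Theorem 3.5(b)

Take $2r$ single-node graphs with embeddings $h_j=jR\in\mathbb R$. The indices in $A=\{1,\dots,r\}$ have class 1 and sign $t_j=1$. The others have class 2 and sign $t_j=-1$. Below, $o(1)$ refers to $R\to\infty$ with $r$ fixed, uniformly in the references. Put
$$w_j=\hat\nu_1(h_j)-\hat\nu_2(h_j),\qquad T=2-\sum_jt_jw_j,\qquad M=\|\nu_1\|^2+\|\nu_2\|^2.$$
For each $z$, at most one value $\kappa(z,h_j)$ exceeds $e^{-\theta R^2/4}$. Hence $\sum_j\hat\nu_k(h_j)\le1+o(1)$. It follows that $T\ge-o(1)$ and $|\sum_jw_j|\le1+o(1)$.

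**Bounding the norms.** Let $\Pi$ be the orthogonal projection onto the span of $\{\delta_{h_j}:j\in A\}$. Their Gram matrix tends to the identity. With $J(z)=\sum_{j\in A}\kappa(z,h_j)$,
$$\|\delta_z-\Pi\delta_z\|^2=1-J(z)^2+o(1)\le2(1-J(z))+o(1).$$
By Pythagoras' theorem and convexity of the squared norm,
$$\|\nu_1\|^2\le\sum_{j\in A}\hat\nu_1(h_j)^2+2\Big(1-\sum_{j\in A}\hat\nu_1(h_j)\Big)+o(1).$$
Use $\hat\nu_1(h_j)^2\le w_j^2+2\hat\nu_2(h_j)$ and add the symmetric bound for $\nu_2$. This yields
$$M\le\sum_jw_j^2+2T+o(1). \tag{7}$$

**Bounding the objective.** Half the logit difference of graph $j$ is $\tau_j=w_j+(V_1-V_2)/2\in[-1,1]$. Its loss is $\log2+\log\cosh\tau_j-t_j\tau_j$. On $[-1,1]$ we have $0.4\tau^2\le\log\cosh\tau\le0.5\tau^2$. Moreover,
$$\sum_jt_j\tau_j=2-T,\qquad\sum_j\tau_j^2\ge\sum_jw_j^2-\frac1{2r}\Big(\sum_jw_j\Big)^2 .$$
Using (3), (7), $T\ge-o(1)$ and $2\lambda\le0.1/r$, we get
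$$\begin{aligned}F-\log2-4\lambda&\ge\frac1{2r}\Big(0.4\sum_jw_j^2-\frac{0.2}r-2+T\Big)-2\lambda M-o(1)\\&\ge-\frac1r-\frac{0.1}{r^2}+\frac{0.1M}r-o(1).\end{aligned}$$

If each reference is uniform on the embeddings of its class, then $\tau_j=t_j/r+o(1)$ and the overlap is $o(1)$. Therefore
$$F^*-\log2-4\lambda\le-\frac1r+\frac{0.5}{r^2}+o(1).$$
Subtracting gives $M\le6/r+10r\,\varepsilon(\boldsymbol\nu)+o(1)$. This is at most $7/r$ for large $R$ and small excess loss.

Every measure in $\mathcal P_s$ has squared norm at least the sum of its squared weights, which is at least $1/s$. The triangle inequality finishes the proof. ∎

### B.5 Proof of Theorem 3.6

Drop the index $k$. Let $z_1,\dots,z_m$ be the rows and $L$ their diameter. Put $t=\theta L^2$, and suppose for contradiction that $0<t\le4/25$. Let $Z,Z'$ be independent uniformly chosen rows. By hypothesis, $\Lambda\ge2$ and $a\ge\Lambda-1\ge1$.

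Move row $j$ with constant velocity $v_j$, and let $\sigma$ be the initial velocity of $\nu$ in the Hilbert space. The stationarity conditions and the chain rule give
$$\nabla\Phi(z_j)=0,\qquad\frac1m\sum_jv_j^\top\nabla^2\Phi(z_j)v_j+Q(\sigma)\ge0. \tag{8}$$
By (5), $Q(\sigma)\le(2-2a)\|\sigma\|^2\le0$. Moving one row at a time shows that $\nabla^2\Phi(z_j)\succeq0$ for every $j$.

**A lower bound on the curvature.** Take all $v_j$ equal to a unit vector $v$. Translation preserves $\|\nu\|$, so $\langle\nu,\sigma\rangle=0$. Also
$$\langle\mu_i,\sigma\rangle^2\le\sup|\partial_v\kappa|^2=2\theta/e<0.74\,\theta.$$
Put $Y=v^\top(Z-Z')$. Then $\mathbb EY^2=2\operatorname{Var}(v^\top Z)\le L^2/2$. Since $1-t\le\kappa(Z,Z')\le1$,
$$\|\sigma\|^2=\mathbb E\big[(2\theta-4\theta^2Y^2)\kappa(Z,Z')\big]\ge2\theta(1-2t).$$
Substituting into (5) and (8) gives
$$\mathbb E\,\nabla^2\Phi(Z)\succeq\theta M\,\mathbf I,\qquad M:=4(\Lambda-1)(1-2t)-0.74. \tag{9}$$

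**An upper bound on the curvature.** We have $\kappa(x,z)=\mathbb E\cos(\omega^\top(x-z))$ for $\omega\sim N(0,2\theta\mathbf I)$. Hence $|\partial_v^4\kappa|\le12\theta^2$ for unit $v$. Explicitly,
$$\partial_v^4\kappa(x,z)=\theta^2(16b^2-48b+12)\,\kappa(x,z),\qquad b=\theta\big(v^\top(x-z)\big)^2.$$
This is positive when $b\le4/25$. So the term $-2a\hat\nu$ in (4) has nonpositive fourth directional derivatives on the convex hull of the rows. The other coefficients in (4) have total absolute value at most $2+2\Lambda$. Thus $\partial_v^4\Phi\le24\theta^2(1+\Lambda)$ on that hull.

For two rows $z,z'$, define
$$h(\xi)=(z'-z)^\top\nabla^2\Phi\big(z+\xi(z'-z)\big)(z'-z).$$
Both rows are critical points of $\Phi$, so $\int_0^1h=0$. The error formula for the trapezoid rule gives, for some $\xi_0\in[0,1]$,
$$h(0)+h(1)=\frac{h''(\xi_0)}6\le4\theta t(1+\Lambda)|z-z'|^2. \tag{10}$$

**Comparison.** Let $\bar z$ and $\Sigma$ be the mean and covariance of $Z$, and average (10) over $(z,z')=(Z,Z')$. The left side becomes
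$$2\operatorname{tr}\big(\Sigma\,\mathbb E\nabla^2\Phi(Z)\big)+2\,\mathbb E\big[(Z-\bar z)^\top\nabla^2\Phi(Z)(Z-\bar z)\big]\ge2\theta M\operatorname{tr}\Sigma ,$$
by (9) and $\nabla^2\Phi(z_j)\succeq0$. The right side becomes $8\theta t(1+\Lambda)\operatorname{tr}\Sigma$.

Since $L>0$, we have $\operatorname{tr}\Sigma>0$, and hence $M\le4t(1+\Lambda)$. With $t\le0.16$, this implies
$$2.72(\Lambda-1)-0.74\le0.64(1+\Lambda),$$
that is, $2.08\Lambda\le4.10$. This contradicts $\Lambda\ge2$. ∎

### B.6 Verification of Example 2.1

Put $x=z-7.5$. Each $\hat\mu_i(z)$ is a positive combination of the even functions $e^{-\theta x^2}\cosh(2\theta bx)$ with $b\in\{0,0.5,1.5\}$. For $x>0$, the logarithmic derivative of such a function is
$$-2\theta x+2\theta b\tanh(2\theta bx).$$
It is negative whenever $2\theta b^2\le1$, because $\tanh y<y$ for $y>0$. This condition holds for all three values of $b$ when $\theta\le2/9$. By (2), the two graphs therefore rank any collapsed references in the same order. ∎
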